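# Output Constants, Belief Update, and Counter Machines: A Classification of Ontologies for Concept-Level Web Service Composition

Claude

*Autonomous unpublished manuscript*

## Abstract

Hoffmann, Bertoli, Helmert, and Pistore model web service composition (WSC) as conformant planning in which services create constants, an ontology is a set of clauses, and a service call is a belief update. They prove plan existence undecidable, but their proofs use binary relations and the empty ontology. We ask what the ontology itself contributes. To isolate its role, we consider *concept-level* tasks: predicates outside the ontology have at most one argument, and every service states all concept memberships of its outputs. If either condition is dropped, plan existence is undecidable over every satisfiable ontology.

We determine the complexity of concept-level plan existence for every fixed satisfiable ontology. The problem is decidable exactly when the ontology is equivalent to a set of two-literal clauses and makes each of its atoms depend on at most one variable. It is then either 3EXPSPACE-complete or Ackermann-complete. With a completely specified initial state it is either 2EXPSPACE-complete or Ackermann-complete, and the dividing line is different. All these distinctions are effective. In particular, the single axiom $p\lor q\lor r$ makes composition undecidable even when no predicate of the task has any arguments.

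## 1. Introduction

A semantic web service can be described by its inputs, outputs, preconditions, and effects, so composing services is a form of planning. Hoffmann, Bertoli, Helmert, and Pistore (2009) make this precise in a formalism called $\mathcal{WSC}$, which combines three features. Services create new constants as their outputs. A service can be called in any state and does nothing where it is inapplicable, which models *partial matches*. Finally, the axioms of an ontology hold in every state and are restored by minimal change after each call.

Hoffmann et al. study the costs of these features separately. Axioms raise the complexity of checking a plan. Outputs make plan existence undecidable, because binary relations can link them into a tape or a number line. That second argument needs no axioms.

Yet their protein example and both of their benchmark families use only concepts, that is, unary predicates. Services of this kind cannot link their outputs, so the undecidability arguments do not apply. This suggests the following question.

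*If services work at the level of concepts, for which ontologies is composition decidable, and how hard is it?*

We answer the question for every satisfiable ontology, with predicates of any arity. The ontology is fixed. The services, initial state, and goal form the input. We require that predicates outside the ontology have at most one argument and that services state all concept memberships of their outputs. Services may change existing objects, so they need not have forward effects in the sense of Hoffmann et al.

The answer depends on four properties, defined formally in Section 3:

- An ontology is *Krom* if it can be written with at most two literals per clause.
- It is *flat* if each of its atoms depends on at most one variable. Every ontology over predicates of arity at most one is flat.
- A concept is *erasable* if objects can differ on it, but some literal forces them all to agree.
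- Two concepts are *independent* if objects can differ on both in the same state, and each can be erased without the other.

| Class | Ontology | Arbitrary initial description | Complete initial description |
|---|---|---|---|
| I | flat and Krom, no erasable concept | 3EXPSPACE-complete | 2EXPSPACE-complete |
| II | flat and Krom, an erasable concept, no independent pair | Ackermann-complete | 2EXPSPACE-complete |
| III | flat and Krom, an independent pair | Ackermann-complete | Ackermann-complete |
| IV | not flat or not Krom | undecidable | undecidable |

Table 1: Plan existence for concept-level tasks over a fixed satisfiable ontology.

The last row arises from the interaction of all three features. An irreducible clause with three or more literals gives some update several outcomes, and so provides a coin that can be tossed repeatedly. Partial matches let the outcome decide whether an output is created. The information about *which constants exist in which possible state* is then enough to verify the computation of a two-counter machine. The constants need no properties at all.

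Section 2 gives background, and Section 3 defines the setting and states the classification. Section 4 treats the decidable classes and Section 5 the undecidable one. Section 6 discusses related work and Section 7 concludes. The longer proofs are sketched in the text and given in full in Appendix A.

## 2. Background

### 2.1 Belief Update

$\mathcal{WSC}$ uses the possible models approach of Winslett (1988). The successors of a state satisfy the axioms and the action's effect, and differ from the old state on an inclusion-minimal set of propositions.

Suppose every ticket is a train, bus, or flight ticket, and $c$ is of the first kind only. A service whose effect says that $c$ is not a train ticket has three outcomes: $c$ becomes a bus ticket, becomes a flight ticket, or ceases to be a ticket. A conjunction of literals can thus have a nondeterministic effect.

### 2.2 Counter Machines

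A *counter machine* is a finite directed graph with a start node and a final node. It operates on counters over $\mathbb N$, which are initially zero. An edge increments a counter, decrements a positive counter, or does nothing. A *reset machine* may also have edges that set a specified set of counters to zero. The *halting problem* asks whether the final node can be reached. We use three published results.

**(F1)** Halting for counter machines is EXPSPACE-complete under polynomial-time reductions (Lipton, 1976; Rackoff, 1978). This is the coverability problem for Petri nets.

**(F2)** Halting for reset machines is Ackermann-complete, that is, complete for $\mathbf F_\omega$ under primitive recursive reductions (Schnoebelen, 2010; Figueira, Figueira, Schmitz, & Schnoebelen, 2011; Schmitz, 2016). It is therefore decidable but not primitive recursive.

**(F3)** Halting is undecidable for machines with two counters if edges may test a counter for zero (Minsky, 1967).

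In a reset machine, larger counter values never disable an edge. Allowing counters to lose value therefore does not affect halting.

## 3. Formalizing Concept-Level WSC

### 3.1 Syntax and Semantics

We recall the formalism of Hoffmann et al. (2009). A *task* is a tuple $(\mathcal P,\Phi,\mathcal O,C_0,\phi_0,\phi_G)$ of finite objects. Here $\mathcal P$ is a set of predicates, and $\Phi$ is a set of universally quantified clauses without equality or function symbols. The set $C_0$ contains the initial constants, including all constants mentioned in the task. The initial description $\phi_0$ is a conjunction of ground literals. It is *complete* if it mentions every proposition over $C_0$. The goal $\phi_G$ is an existentially quantified conjunction of literals.

An *operator* $(X,\mathrm{pre},Y,\mathrm{eff})\in\mathcal O$ has inputs $X$ and outputs $Y$. Its precondition is a conjunction of literals with variables in $X$, and its effect is a conjunction of literals with variables in $X\cup Y$. An *action* $a$ instantiates the inputs with constants $C_a$ and the outputs with pairwise distinct constants $E_a$. Different actions may share output constants.

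A *state* $s$ consists of a finite set $C_s$ of existing constants and a truth assignment to the propositions over $C_s$. Quantifiers range over $C_s$. An action $a$ is *applicable* in $s$ if $C_a\subseteq C_s$, $E_a\cap C_s=\emptyset$, and $s\models\mathrm{pre}_a$. If $a$ is inapplicable, then $res(s,a)=\{s\}$. Otherwise $res(s,a)$ consists of those states over $C_s\cup E_a$ that satisfy $\Phi\land\mathrm{eff}_a$ and, subject to this, change an inclusion-minimal set of propositions over $C_s$.

An *execution* of an action sequence starts in a state over $C_0$ satisfying $\Phi\land\phi_0$ and follows $res$. The states reached by all executions form the *belief*. The sequence is a *plan* if no execution meets an empty result set and every execution ends in a state satisfying $\phi_G$.

Let $K$ be the set of constants of $\Phi$, or a fixed singleton if $\Phi$ has none, and fix $k\in K$. We assume $K\subseteq C_0$ throughout. A *model* is a state that contains $K$ and satisfies $\Phi$. We call $\Phi$ an *ontology* if it has a model. Consistency and entailment are always relative to $\Phi$.

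A *concept* $A(x)$ is an atom with exactly one variable, possibly repeated, whose other arguments are in $K$. Predicates that do not occur in $\Phi$ are *auxiliary*.

**Definition 1** *A task over an ontology $\Phi$ is* concept-level *iff:*

1. *Every auxiliary predicate has arity at most one.*
2. *For every operator, each of its outputs $y$, and every concept $A$, the effect contains $A(y)$ or $\neg A(y)$.*

*We denote the set of these tasks by $\mathcal{WSC}|_\Phi$.*

An existing auxiliary proposition changes only when the effect says so, and it has no influence on the update of other propositions. We use this fact without further mention. We also use the following standard consequence of the absence of equality.

**Lemma 1 (Cloning)** *Assume a model $s$, a finite set $C\supseteq K$, and a map $\sigma:C\to C_s$ that fixes $K$ pointwise. Giving each proposition $G(c_1,\dots,c_n)$ over $C$ the value of $G(\sigma c_1,\dots,\sigma c_n)$ in $s$ yields a model. Consequently:*

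*(a) Models can be restricted and extended to other sets of constants containing $K$. The consistency of a ground formula does not depend on which further constants exist.*

*(b) A ground formula entailed by $\Phi$ remains entailed when its constants outside $K$ are replaced by arbitrary constants.*

**Proof:** The map $\sigma$ sends a violated ground instance of a clause to an instance violated in $s$. For (a), use an inclusion, or send the new constants to $k$. For (b), pull a countermodel back along the replacement. □

We call $c$ a *clone* of $\sigma c$. An action with an inconsistent effect can occur in a plan only where it is applicable in no state. We discard all such actions.

### 3.2 Classes of Ontologies

**Definition 2** *An ontology $\Phi$ is* Krom *iff it is equivalent to a finite set of clauses with at most two literals each. It is* flat *iff every atom $\alpha$ over its predicates is equivalent under $\Phi$ to a literal with at most one variable, that variable being one of those of $\alpha$. Constants in these clauses, atoms, and literals are taken from $K$.*

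**Definition 3** *Assume concepts $A$ and $B$ over the predicates of $\Phi$.*

1. *$A$* varies *in a model iff it is true of one constant and false of another.*
2. *A consistent ground literal, over any constants,* erases *$A$ iff it entails $\forall x:A(x)$ or entails $\forall x:\neg A(x)$.*
3. *$A$ is* erasable *iff it varies in some model and some literal erases it.*
4. *$A$ and $B$ are* independent *iff they vary in a common model, some literal erases $A$ but not $B$, and some literal erases $B$ but not $A$.*

**Example 1** *A travel ontology consisting of $\forall x:trainTicket(x)\Rightarrow ticket(x)$ and $\forall x:\neg train(x)\lor\neg flight(x)$ is in class I. Adding $\forall x:strike\Rightarrow\neg running(x)$ makes $running$ erasable and gives class II. Adding also $\forall x:storm\Rightarrow\neg boarding(x)$ gives class III. Each of these three ontologies moves to class IV when we add $\forall x:ticket(x)\Rightarrow trainTicket(x)\lor flightTicket(x)$.*

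### 3.3 Computational Properties

**Theorem 1 (Classification)** *Assume an ontology $\Phi$. Plan existence in $\mathcal{WSC}|_\Phi$ has the complexity shown in Table 1, both for arbitrary and for complete initial descriptions. The class of $\Phi$ is computable from $\Phi$.*

**Proof:** The table follows from Theorems 2–5 below. By Lemmas 1(b) and 2(b), $\Phi$ is Krom iff each of its clauses has an entailed subclause with at most two literals. The other properties quantify over atoms and literals, of which there are finitely many up to renaming. By Lemma 1, each resulting question reduces to propositional satisfiability. □

## 4. Flat Krom Ontologies

We first show that updates over a flat Krom ontology are deterministic and treat all uninvolved constants alike. We then compile tasks into reset machines and prove matching lower bounds.

### 4.1 Semantics

The first lemma collects familiar facts about two-literal clauses (compare Even, Itai, & Shamir, 1976). For a model $s$ and a consistent set $\psi$ of literals over $C_s$, let $s[\psi]$ result from $s$ by making true all literals over $C_s$ that $\psi$ entails.

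**Lemma 2 (Krom Ontologies)** *Assume that $\Phi$ is Krom.*

*(a) $s[\psi]$ is a model.*

*(b) A finite set of ground literals is consistent if all its subsets of size at most two are consistent.*

**Proof:** For (a), consider a ground clause $l\lor l'$, allowing $l=l'$. If $\psi$ entails the negation of one of these literals, it entails the other literal. Otherwise neither literal changes from true to false. In both cases the clause still holds.

For (b), start with any model containing the relevant constants, and apply (a) to the literals one at a time. By pairwise consistency, no step undoes an earlier one. □

A *bystander* of an action is an existing constant outside $C_0$ that is neither an input nor an output. Let $V$ be the set of concepts over the predicates of $\Phi$ that vary in some model. Let $F_a\subseteq V$ contain those erased by some literal of $\mathrm{eff}_a$.

**Lemma 3 (Semantics over Flat Krom Ontologies)** *Assume a flat Krom ontology $\Phi$, a $\mathcal{WSC}|_\Phi$ task, and an action $a$ applicable in a model $s$.*

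*(a) $res(s,a)$ contains exactly one state. An old proposition changes iff $\mathrm{eff}_a$ entails the opposite of its old value.*

*(b) On bystanders, each concept in $F_a$ receives a value that depends only on $a$. The other concepts in $V$, and all auxiliary concepts, are unchanged.*

**Proof:** Extend $s$ to a model $\hat s$ over $C_s\cup E_a$. The model $\hat s[\mathrm{eff}_a]$ changes only those old propositions that every model of the effect must change. Hence every result changes exactly these. By flatness, every new proposition is equivalent to an old literal or to a concept literal about an output. The effect fixes the latter. This proves (a).

Let $d$ be a bystander and let $A\in V$. Both $A(d)$ and $\neg A(d)$ are consistent. By Lemma 2(b), the effect entails one of them iff a single effect literal does. That literal does not mention $d$, so by Lemma 1(b) this happens iff it erases $A$. The effect entails no auxiliary literal about $d$. Now (b) follows from (a). □

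### 4.2 Compilation to Counter Machines

**Theorem 2 (Upper Bounds)** *Assume a flat Krom ontology $\Phi$. Plan existence in $\mathcal{WSC}|_\Phi$ is in $\mathbf F_\omega$. It is in 3EXPSPACE if no concept is erasable. For complete initial descriptions, it is in 2EXPSPACE if no two concepts are independent.*

**Proof Sketch:** Each initial state has a unique execution. We classify constants by their existence and their concept memberships in all executions simultaneously, and count the members of each class. Erasures become resets. If there is only one execution and no independent pair, the reset sets can be arranged in a chain of fixed length. Rackoff's argument extends to that case. □

### 4.3 Lower Bounds

**Theorem 3 (Elementary Lower Bounds)** *Assume any ontology $\Phi$. Plan existence in $\mathcal{WSC}|_\Phi$ is 3EXPSPACE-hard. For complete initial descriptions it is 2EXPSPACE-hard.*

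**Proof Sketch:** The created constants form a multiset of words. In a single state, a constant stores a word of polynomial length. Across a belief, it stores a word of exponential length, with one bit in each state. These words name the counters of a very large counter machine. □

**Theorem 4 (Ackermann Lower Bounds)** *Assume a flat Krom ontology $\Phi$. If some concept is erasable, plan existence in $\mathcal{WSC}|_\Phi$ is Ackermann-hard. If two concepts are independent, it is Ackermann-hard even for complete initial descriptions.*

**Proof Sketch:** With initial uncertainty, we keep each counter of a reset machine in its own execution. A partial match erases the concept in that execution alone. Without uncertainty, two independent concepts provide two storage areas, so one can hold the counters while the other is erased. □

## 5. All Other Ontologies

**Theorem 5 (Undecidability)** *Assume an ontology $\Phi$ that is not Krom or not flat. Plan existence in $\mathcal{WSC}|_\Phi$ is undecidable, even for complete initial descriptions. If $\Phi$ is not Krom, this holds even when all auxiliary predicates have arity zero.*

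**Proof Sketch:** In both cases the ontology provides a reusable coin. A plan spells out a path of a two-counter machine, issuing a name at each increment and presenting a name at each decrement. Some executions record all names issued for a counter. Others use the coin to record those of at most two increments. Together they enforce a bijection between increments and decrements that respects the zero tests. □

Theorems 2 and 5 give a dichotomy even when constants have no properties.

**Corollary 1 (Predicates without Arguments)** *Assume an ontology $\Phi$ whose predicates have arity zero. For tasks over $\Phi$ in which all predicates have arity zero, plan existence is decidable iff $\Phi$ is Krom.*

Operators in these tasks still have inputs and outputs. Their only role is to test and extend the set of existing constants.

The classification also simplifies for unary ontologies obeying the restriction that Hoffmann et al. place on the axioms of forward effects tasks.

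**Corollary 2 (Axioms with Shared Variables)** *Assume an ontology $\Phi$ whose predicates have arity at most one, and in which the literals of each clause have the same variables. Plan existence in $\mathcal{WSC}|_\Phi$ is 3EXPSPACE-complete if $\Phi$ is Krom, and undecidable otherwise.*

**Proof:** Clearly $\Phi$ is flat. Each clause is ground or concerns only the concept memberships of a single variable. We may therefore extend any model by a constant whose memberships are copied from a constant of any other model. So no literal erases a concept that varies in some model, and $\Phi$ is in class I or IV. □

Finally, neither condition of Definition 1 can be dropped.

**Proposition 1 (Beyond Concept-Level Tasks)** *Assume any ontology $\Phi$. Plan existence becomes undecidable if Definition 1 is relaxed to allow one binary auxiliary predicate, or to allow one auxiliary concept to be left unspecified on outputs.*

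**Proof Sketch:** An unspecified property of the outputs provides the coin needed for Theorem 5. □

## 6. Related Work

The closest results are Theorems 3 and 6 of Hoffmann et al. (2009), which prove undecidability for $\mathcal{WSC}$ and for forward effects using binary predicates. Corrêa, De Giacomo, Helmert, and Rubin (2024) show that classical planning with object creation is semi-decidable, and decidable when the number of objects per state is bounded. Corrêa (2025) proves that it remains undecidable without delete effects. Our decidable classes place no bound on the number of objects, and they include axioms and initial uncertainty. Our undecidability result holds without any relations or properties on objects.

Planning over description logic ontologies is commonly made decidable by bounding states (Calvanese, Montali, Patrizi, & Stawowy, 2016). Borgwardt, Nhu, and Röger (2025) obtain EXPSPACE-completeness for a deterministic DL-Lite update semantics over a given finite set of objects. Creignou, Ktari, and Papini (2018) study belief update within propositional fragments. Classifying individual ontologies is an established approach in query answering (Lutz & Wolter, 2017). We know of no earlier classification of this kind for planning with object creation.

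Several of our tools come from elsewhere. Counting indistinguishable objects goes back at least to German and Sistla (1992), extends to broadcasts (Esparza, Finkel, & Mayr, 1999), and is used in planning by Fuentetaja and de la Rosa (2016). The 2EXPSPACE entry for class I is essentially succinct Petri net coverability; compare Baumann, Majumdar, Thinniyam, and Zetzsche (2020). Distributing a tape over a belief follows Rintanen's (2004) proof that conformant planning is EXPSPACE-hard, a result due to Haslum and Jonsson (1999). Akshay, Chakraborty, Das, Jagannath, and Sandeep (2017) study decidability for nets with hierarchical resets. The space bound we need for such resets, Lemma 4, adapts Rackoff's (1978) argument.

Matching increments to decrements through names is a known technique for data words (Demri & Lazić, 2009). Our setting has no register in which to hold a name, and a plan may present several names where one is expected. This is why our executions must follow two increments at once.

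## 7. Discussion

For concept-level tasks, the ontology determines whether composition is decidable. Subsumption and disjointness axioms between unary predicates keep it elementary. An axiom that lets one fact erase a concept makes it non-primitive recursive under initial uncertainty. An irreducible covering axiom with two or more alternatives makes it undecidable.

These are worst-case results over all services for a given ontology. They do not make any particular benchmark hard, and our lower bounds use effects that are not forward. They do give a further reason to control belief update as Hoffmann et al. propose, since its ambiguity can by itself destroy decidability.

Our proofs rely on partial matches and on Winslett's semantics. We leave open the corresponding classifications for enforced preconditions and for other update operators.

## Appendix A. Proofs

We begin with the bound on reset machines needed for Theorem 2.

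**Lemma 4 (Chains of Resets)** *For every fixed $h$, halting is in EXPSPACE for reset machines whose reset sets form a chain $R_1\supseteq\dots\supseteq R_h$.*

**Proof:** A *target* consists of a node and a vector of counter values. A configuration *covers* it if it has that node and at least those values. An exponent $e\ge1$ *suffices* for a class of machines if the following holds. Whenever $N\ge2$ bounds the number of nodes and the entries of a target, every configuration from which the target can be covered has a covering run of length at most $N^e$.

Fix $r\geq 1$. Let $\mathcal M(h,i)$ contain the machines with at most $r$ counters, a chain of $h$ reset sets, and at most $i$ counters outside $R_1$. For $h=0$ there are no resets and we put $R_1=\emptyset$. Let $\mathcal M(-1,r)$ contain the machines without counters, for which $1$ suffices.

Suppose $e$ suffices for $\mathcal M(h-1,r)$ and $f$ suffices for $\mathcal M(h,i-1)$, with $f=1$ if $i=0$. We show that $12ref$ suffices for $\mathcal M(h,i)$.

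Put $B=N^f+N$ and take a covering run. Let $z$ be its first configuration in which some counter outside $R_1$ is at least $B$. If there is none, let $z$ be its last configuration. Obtain $z^-$ from $z$ by truncating all values at $B$.

From any configuration $z'$ covering $z^-$, the target can be covered within $N^f$ steps. If no counter outside $R_1$ reached $B$, then $z'$ already covers it. Otherwise delete such a counter, and take a covering run of length at most $N^f$ from $z$ in the smaller machine. The same edges work from $z'$ in the original machine. Indeed, a counter starting at $B$ or more stays at least $N$ until its first reset, and afterwards behaves as in the run from $z$. This includes the deleted counter, which is never reset. Every other counter starts at least as high as in $z$.

It remains to cover $z^-$, which is trivial if $z$ is the first configuration. Otherwise the counters outside $R_1$ stay within $[0,B]$ up to $z$. Store them in the nodes. This gives a machine with at most $N'=N(B+1)^r$ nodes, all of whose counters are in $R_1$. Directly after a reset of $R_1$, the node determines the configuration. By cutting loops, we may assume that there are at most $N'$ such resets.

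These resets divide the run into at most $N'+1$ pieces, each a run of a machine in $\mathcal M(h-1,r)$. A piece followed by a reset of $R_1$ need only reach its last node. The final piece need only cover $z^-$. Each piece can thus be shortened to $(N')^e$ steps. Since $N'\le N^{4rf}$, the total length is at most

$$(N'+1)(N')^e+N'+N^f\ \le\ (N')^{e+2}\ \le\ N^{12ref}.$$

Hence $e_h=(12r\,e_{h-1})^{r+1}$ suffices for $\mathcal M(h,r)$, where $e_{-1}=1$. For fixed $h$, $\log e_h$ is polynomially bounded in $r$. A run of length $N^{e_h}$ can be guessed in exponential space, and Savitch's theorem applies. □

**Proof of Theorem 2:** We first simplify the goal. Add propositions $Stop$ and $Goal$, initially false. All original operators require $\neg Stop$, and a new unconditional operator sets $Stop$. Another new operator takes the goal variables as inputs, requires $Stop$ and the goal literals, and sets $Goal$. The original task has a plan iff the new one has a plan for $Goal$.

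Let $\Omega$ be the initial belief, which we may assume nonempty. By Lemma 3, each $\omega\in\Omega$ has one execution under each action sequence.

The *core* of a state is its restriction to $C_0$. The *type* of a constant outside $C_0$ lists its values for $V$ and for the auxiliary concepts. Every other concept satisfies $A(x)\Leftrightarrow A(k)$. By flatness, the core and the types determine the state.

The *profile* of a constant outside $C_0$ maps each $\omega$ to the constant's type in that execution, or to $\bot$ if it does not exist there. We store the tuple of cores in the node of a machine. We use one counter for each profile that is not everywhere $\bot$, counting the constants with that profile. Constants that exist nowhere are in unlimited supply.

An *abstract action* consists of an operator, an assignment of its parameters to constants in $C_0$ or to placeholders, and a profile for each placeholder. Distinct placeholders denote distinct constants. Outputs may have any profile, which accounts for sharing. Together with the cores, these data determine the executions in which the action is applicable. By Lemma 3, they also determine the new cores, the new profiles of the placeholders, and a map $f$ that updates the profiles of all other constants.

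The machine decrements the counters of the placeholders, applies $f$, and increments the counters of their new profiles. To apply $f$, it uses a second copy of each counter. It moves any number of units from each profile $\pi$ to the copy of $f(\pi)$, resets the originals, moves any number of units back, and resets the copies. This can implement $f$ exactly, and its only possible error is to lose units. Hence a plan exists iff the machine can reach a node where all cores satisfy $Goal$.

Since $\Phi$ is fixed, there are exponentially many initial states, cores, and types. The machine can therefore be built in doubly exponential time, and (F2) gives membership in $\mathbf F_\omega$. If no concept is erasable, $f$ is always the identity and no resets are needed. Then (F1) gives 3EXPSPACE.

Now assume that $\phi_0$ is complete and that no two concepts are independent. Then $|\Omega|=1$, and the machine has singly exponential size. We rearrange its resets.

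For $A,B\in V$, write $A\preceq B$ if every literal erasing $A$ also erases $B$. Concepts that vary in a common model are comparable in this preorder. Put $rank(A)=|\{B\in V\mid B\preceq A\}|$. For comparable concepts, $rank(A)\le rank(B)$ implies $A\preceq B$.

Add two items to the node. The first is the vector $g$ of $V$-values of a fictitious constant, which starts as a clone of $k$ and is always a bystander. The second is a set $U\subseteq V$, initially empty. After an applicable action $a$, update $g$ and remove $F_a$ from $U$. Then add to $U$ every concept in $V$ on which some argument of $a$ outside $C_0$ now differs from $g$. By Lemma 3(b), every created constant agrees with $g$ on $V\setminus U$.

Moreover, the concepts in $U$ vary in a common model. To see this, run the same actions on a larger state that contains the fictitious constant. After each action, add a new clone of each argument, and never pass these clones to an action. By Lemma 3(a), the original constants evolve as before. By induction, for each $A\in U$ some clone differs from the fictitious constant on $A$. Thus the concepts in $U$ are pairwise comparable.

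Index the counters by the auxiliary values and by the set $D\subseteq V$ of differences from $g$. Only counters with $D\subseteq U$ are occupied, and on bystanders an action maps $D$ to $D\setminus F_a$. Nothing moves if $F_a\cap U=\emptyset$. Otherwise let $j$ be the least rank in $F_a\cap U$. Comparability gives

$$F_a\cap U=\{A\in U\mid rank(A)\ge j\}.$$

Let $R_j$ contain the counters whose set $D$ includes a concept of rank at least $j$. The action fixes the occupied counters outside $R_j$, and sends those inside $R_j$ to counters outside it. We implement this by moving any number of units to their destinations and then resetting $R_j$. Again, the only possible error is to lose units.

We have $R_1\supseteq\dots\supseteq R_{|V|}$, and $|V|$ depends only on $\Phi$. Lemma 4 gives 2EXPSPACE. □

For the lower bounds, we must prevent a plan from advancing some executions while leaving others behind. We therefore write our tasks as *programs*. A program is a finite directed graph without self-loops, with a start node and a final node. Each edge carries one of three kinds of step:

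- A *public step* is an operator, one action of which fires in all executions.
- A *private step* is a set of operators without outputs, called *rules*. Each execution must fire one rule instance.
- A *window* is an operator that the plan may call any number of times, with any arguments.

We impose two conditions. First, at most one rule instance of a private step is applicable in any reachable state. Second, each action of a public step is applicable in all states of a reachable belief or in none.

The second condition is automatic when beliefs are singletons. In our other programs it holds for two reasons. Public preconditions use only auxiliary predicates that are fixed initially and changed only by public steps. Also, either public steps have no parameters, or only public steps have outputs.

To compile a program into a task, introduce propositions $Alive$, $Done$, and $at_q$ for each node $q$. Of these, only $Alive$ and $at_{start}$ hold initially. The goal is $at_{final}\land Alive$. A *move* $q\to q'$ is an operator with precondition $at_q$ and effect $\neg at_q\land at_{q'}$. An edge from $q$ to $q'$ is compiled as follows, using new nodes $u,v$ where needed:

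- For a public step, conjoin its operator with the move $q\to q'$.
- For a private step, use moves $q\to u\to v\to q'$. The second also sets $\neg Alive$, and the third also sets $\neg Done$. Every rule gets the extra precondition $at_u\land Alive$ and the extra effect $\neg Alive\land Done$. One further operator requires $at_v\land Done$ and sets $Alive$.
- For a window, use moves $q\to u\to q'$ and give its operator the extra precondition $at_u$.

A *schedule* is a path from the start node to the final node, with an applicable action for each public step and an action sequence for each window. It is *successful* if every execution has an applicable rule at every private step.

**Lemma 5 (Programs)** *The compiled task has a plan iff the program has a successful schedule.*

**Proof:** Delete from a plan the actions that fire nowhere. Each remaining move fires everywhere, so the plan follows a single path and determines a schedule. In a private step, an execution fires at most one rule. It leaves the step with $Alive$ only if it entered with $Alive$ and fired a rule. The goal therefore forces the schedule to be successful.

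Conversely, follow a successful schedule. At each private step, call all rule instances over the existing constants at $u$, and restore $Alive$ at $v$. □

We say that a private step *requires* a condition if no rule applies when the condition fails. Cases not mentioned get a rule with empty effect. Auxiliary propositions are false initially and on outputs unless stated otherwise. An output is *described as* a constant $c$ of a model if the effect gives it the values of $c$ for all concepts of $\Phi$. Such an effect is consistent by Lemma 1.

**Proof of Theorem 3:** A *bag machine* is a nondeterministic Turing machine with a bounded tape, a distinguished binary track, and an initially empty multiset of words. The instruction **put** adds the word on the track to the multiset. The instruction **get** removes one copy of that word, and blocks if there is none.

Consider a language decidable in space $2^{2^L}$, where $L=p(n)$ or $L=2^{p(n)}$ for a polynomial $p(n)\geq n$. Padding the inputs to length $2^L$ puts the language in EXPSPACE. By (F1), an input can thus be transformed in time $2^{O(L)}$ into a counter machine that halts iff the input is accepted.

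A bag machine with $O(L)$ cells can perform this transformation, using its bag as a memory of $2^{O(L)}$ cells. It first puts one word (address, blank) for each address. To access a cell, it guesses the content, gets the corresponding word, and puts back the updated word. It then simulates the counter machine. It keeps the current node on its tape and represents each unit of a counter by one copy of that counter's number. A tag separates the two kinds of word.

It therefore suffices to simulate bag machines of polynomial and of exponential tape length. We build the input into the finite control and start with a blank tape. We take $C_0=K$, fix a model as the ontology part of the initial state, and describe every output as $k$ in that model. No precondition mentions the ontology.

For a polynomial tape, propositions store the tape and the head position, and all steps are public. We use auxiliary concepts $Tok$, $Sel$, and $Bit_i$ for each cell $i$. To **put**, create a constant with $Tok$ and $Sel$, copy the track to it one bit at a time, and remove $Sel$. To **get**, choose a constant with $Tok$, replace $Tok$ by $Sel$, compare the bits one at a time, and remove $Sel$. The initial description is complete, so this gives 2EXPSPACE-hardness.

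For a tape of length $2^m$, leave $m$ propositions unspecified. They give each execution an index $i$, and that execution stores the symbol in cell $i$. The head position is stored in $m$ propositions changed only by public steps. A transition is simulated in three stages:

1. A sequence of private steps compares the index with the head position, bit by bit.
2. A private step requires the correct symbol in the execution where they agree, and overwrites it there.
3. Public steps move the head.

Each constant now needs only one concept $Bit$. Creation and selection are public, as before. For **put**, a private step copies the execution's track bit to the selected constant. For **get**, a private step requires these two bits to agree. A constant with $Tok$ thus represents the word formed by its $Bit$ values across all executions. Successful schedules correspond to accepting runs, and the program can be built in polynomial time. This gives 3EXPSPACE-hardness. □

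**Proof of Theorem 4:** We reduce from (F2). We may assume that resets concern single counters, and that the number $r$ of counters is a power of two.

Let $A$ be erasable. Exchanging $A$ and $\neg A$ if necessary, some consistent literal $\lambda$ entails $\forall x:\neg A(x)$. Put its constants into $C_0$. Choose a model in which $A$ varies, and a constant $d$ satisfying $A$ there. Describing an output as $d$ does not erase $A$, since the description holds in a model in which $A$ varies. By Lemma 3(b), it leaves $A$ unchanged on bystanders.

Fix any model over $C_0$ as the ontology part of the initial state. Leave $\log_2 r$ auxiliary propositions unspecified, so that there is one execution for each counter $c$. Translate the edges as follows:

- *Increment $c$.* Publicly create a constant described as $d$, with $Tok_c$.
- *Decrement $c$.* Publicly choose a constant with $Tok_c$ and replace $Tok_c$ by $Sel$. Privately require, in execution $c$, that it satisfies $A$. Publicly remove $Sel$.
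- *Reset $c$.* Privately assert $\lambda$ in execution $c$ only.

In execution $c$, the number of constants satisfying $Tok_c\land A$ equals the value of counter $c$ after each translated edge. A decrement can succeed exactly when this number is positive. Lemma 5 proves the first claim.

Now let $A_1,A_2$ be independent. After adjusting signs, for each $b\in\{1,2\}$ some consistent literal $\lambda_b$ entails $\forall x:\neg A_b(x)$ and does not erase the other concept. Put the constants of both literals into $C_0$, and fix a complete initial state. By Lemma 3 all beliefs are singletons, so every step can be public. Choose a model in which both concepts vary, with a constant $d_b$ satisfying $A_b$. Describing an output as $d_b$ erases neither concept.

Let counter $(c,b)$ count the constants satisfying $Tok_{c,b}\land A_b$. We increment it by creating a constant described as $d_b$, with $Tok_{c,b}$. We decrement it by removing $Tok_{c,b}$ from a constant that it counts. By Lemma 3(b), asserting $\lambda_b$ resets all counters $(\cdot,b)$ and preserves the others.

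Keep the value of counter $c$ in $(c,1)$. To reset $c$, move any number of units from $(c',1)$ to $(c',2)$ for each $c'\ne c$. Then assert $\lambda_1$, move any number of units back, and assert $\lambda_2$. This always sets counter $c$ to zero. It can preserve all other counters, and it never increases one. So a plan exists iff the reset machine halts. □

**Proof of Theorem 5:** We first construct three gadgets. A **toss** is a sequence of steps that assigns a value to a proposition $Heads$. The windows **mark** and **probe** use propositions $Want$ and $Hit$. The gadgets will have the following properties.

- **(G1)** In a successful schedule, every sequence of toss outcomes occurs in some execution. A toss can always be carried out without making an execution fail.
- **(G2)** Each execution has a set of *marked* constants, initially a common set $D_0$. A **mark** window at position $i$ determines a set $D_i$ and adds it to the marked constants of exactly the executions satisfying $Want$. Marks change in no other way.
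- **(G3)** A **probe** window at position $j$ determines a set $T_j$. It sets $Hit$ in exactly those executions in which some member of $T_j$ is marked.
- **(G4)** If each **mark** window follows its own toss, a schedule can choose $D_i=\{d_i\}$ for distinct constants $d_i\notin D_0$. It can choose $T_j=\{d_i\}$ for any earlier $i$.

*Gadgets when $\Phi$ is not Krom.* Instantiate the variables of each clause with distinct new constants. If every resulting clause had an entailed subclause with at most two literals, $\Phi$ would be Krom by Lemma 1(b). Hence there is an inclusion-minimal entailed ground clause $l_1\lor\dots\lor l_m$ with $m\ge3$. By minimality, for each $i$ some model satisfies $l_i$ and no other literal of this clause. Put the clause's constants into $C_0$, and take any model over $C_0$ as the initial state.

The toss begins with two public steps without parameters. Their effects are

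$$l_1\land\bigwedge_{i\ne1}\neg l_i\qquad\text{and}\qquad\bigwedge_{i\notin\{2,3\}}\neg l_i.$$

A private step then copies the value of $l_2$ to $Heads$.

Before the second step, both $l_2$ and $l_3$ are false. Over the current constants there is a model of the second effect in which $l_3$ is false. Some result of the update makes only a subset of that model's changes. This result leaves $l_3$ false, so it must satisfy $l_2$. Symmetrically, some result leaves $l_2$ false. This proves (G1).

A constant is marked iff it exists, so $D_0=C_0$. Let $\delta(y)$ describe $y$ as $k$ in the initial state. Define

$$\mathbf{mark}=(\emptyset,\ Want,\ \{y\},\ \delta(y)),\qquad \mathbf{probe}=(\{x\},\ \mathit{true},\ \emptyset,\ Hit).$$

Let $D_i$ and $T_j$ be the sets of arguments used in the windows. Properties (G2)–(G4) follow from the definition of applicability. No public step has parameters, and no auxiliary predicate has arguments.

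*Gadgets when $\Phi$ is Krom but not flat.* Let $\alpha(x_1,\dots,x_n)$ violate flatness. Choose distinct new constants $\bar e=(e_1,\dots,e_n)$ and put $p=\alpha(\bar e)$. Both $p$ and $\neg p$ are consistent, since otherwise $\alpha$ would be equivalent to $\alpha(k,\dots,k)$.

Take a model $t$ of $p$ over $K\cup\bar e$, and put $s^-=t[\neg p]$ and $s^+=s^-[p]$. Suppose a literal $l$ is true in $s^+$ and false in $s^-$. Then $p$ entails $l$, so $l$ holds in $t$. Since $l$ fails in $s^-$, the literal $\neg p$ entails $\neg l$. Thus $l$ is equivalent to $p$. By Lemma 1(b) and the choice of $\alpha$, it mentions at least two of the $e_i$. Consequently $s^-$ and $s^+$ agree on all propositions over $K$ and on all concepts of each $e_i$.

Take $C_0=K$, with the common restriction of $s^-$ and $s^+$ as the initial state. The toss has three steps:

1. Publicly create outputs $y_1,\dots,y_n$, describing $y_i$ as $e_i$ in $s^-$ and giving it the auxiliary concept $Sel_i$.
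2. Privately copy the value of $\alpha$ on the selected tuple to $Heads$.
3. Publicly remove the $Sel_i$.

To prove (G1), let $\bar e^1,\bar e^2,\dots$ be the finitely many tuples created by a schedule, and prescribe a value for each $\alpha(\bar e^j)$. Consider these literals together with the initial literals and the descriptions of all outputs.

We check that every pair of them is consistent. Cloning $s^+$ or $s^-$ along $e_i^j\mapsto e_i$ handles all pairs except those of the form $\alpha(\bar e^j),\neg\alpha(\bar e^{j'})$ with $j\ne j'$. If such a pair were inconsistent, Lemma 1(b) would give $\forall\bar x,\bar x':\alpha(\bar x)\Rightarrow\alpha(\bar x')$. Then $\alpha$ would be equivalent to $\alpha(k,\dots,k)$, a contradiction.

By Lemma 2(b), a single model satisfies all these literals. Its restrictions to the successively existing constants give the ontology part of an execution, because they change no old proposition. That execution has the prescribed outcomes.

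This time we record marks in an auxiliary concept, with $D_0=\emptyset$ and

$$\mathbf{mark}=(\{x\},\ Want,\ \emptyset,\ Mark(x)),\qquad \mathbf{probe}=(\{x\},\ Mark(x),\ \emptyset,\ Hit).$$

All executions have the same constants. Let $D_i$ and $T_j$ be the sets of existing constants passed to the windows. Then (G2) and (G3) hold, and the outputs of the tosses provide the constants for (G4).

*The reduction.* Take a two-counter machine as in (F3). We may assume that every path to its final node ends with zero tests of both counters.

The program begins with two tosses, which give each execution a role $(c,\mathit{all})$ or $(c,\mathit{sample})$ with $c\in\{1,2\}$. Each execution also has a variable $Held\in\{0,1,2\}$, initially zero. The role and $Held$ are stored in propositions. Translate the edges of the machine as follows:

- *Increment $c$.* Toss. Privately set $Want$ in role $(c,\mathit{all})$. In role $(c,\mathit{sample})$, if $Heads$ holds and $Held<2$, set $Want$ and increment $Held$. Clear $Want$ in all other cases. Then open a **mark** window.
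- *Decrement $c$.* Publicly clear $Hit$, and open a **probe** window. Then privately require $Hit$ in role $(c,\mathit{all})$. In role $(c,\mathit{sample})$, if $Hit$ holds, require $Held>0$ and decrement $Held$.
- *Test $c$ for zero.* Privately require $Held=0$ in role $(c,\mathit{sample})$.

The resulting task is concept-level and has a complete initial description.

Suppose the machine halts. Follow a halting run, maintaining for each counter $c$ a set $N_c$ of constants whose size is the counter's value. At an increment, pass a new constant to **mark** and add it to $N_c$. At a decrement, remove a constant from $N_c$ and pass it to **probe**. In role $(c,\mathit{all})$, every member of $N_c$ is marked. In role $(c,\mathit{sample})$, $Held$ equals the number of marked members of $N_c$. All requirements are met, so the schedule is successful.

Conversely, take a successful schedule and fix a counter $c$. Let $I$ and $J$ be the positions of its increments and decrements. For $i\in I$ and $j\in J$, write

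$$i\sim j\quad\text{iff}\quad i<j\ \text{ and }\ D_i\cap T_j\ne\emptyset.$$

By (G1), for every $M\subseteq I$ with $|M|\le2$, some execution of role $(c,\mathit{sample})$ has $Want$ in exactly the **mark** windows of $M$. We draw four conclusions.

1. Take $M=\emptyset$. A hit at any $j\in J$ would make this execution fail, so $T_j\cap D_0=\emptyset$. Hence an execution that marks exactly at a set $M\subseteq I$ has a hit at $j\in J$ iff $i\sim j$ for some $i\in M$.
2. Take $M=\{i\}$. This execution needs a hit before the next zero test of $c$, and it cannot survive a second hit. So there is exactly one $j=\mu(i)$ with $i\sim j$, and no zero test of $c$ lies between $i$ and $\mu(i)$.
3. Take $M=\{i,i'\}$ with $i\ne i'$. If $\mu(i)=\mu(i')$, this execution has only one hit and reaches the final zero test with $Held=1$. So $\mu$ is injective.
4. An execution of role $(c,\mathit{all})$ marks at all of $I$ and needs a hit at every $j\in J$. So $\mu$ is surjective.

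Thus $\mu$ matches the increments bijectively to later decrements, and no matched pair straddles a zero test of $c$. Every prefix of the path has at least as many increments of $c$ as decrements, with equality at each zero test of $c$. This holds for both counters, so the path is a halting run. Lemma 5 completes the proof. □

**Proof of Proposition 1:** For a new binary predicate $R$, add the tautology $\forall x,y:R(x,y)\lor\neg R(x,y)$ to $\Phi$. The resulting ontology is not flat, so Theorem 5 applies. Removing the tautology changes no execution and makes $R$ auxiliary.

For an unspecified auxiliary concept $Coin$, use the second set of gadgets with $n=1$ and $\alpha=Coin(x)$. Start from any model over $K$ and describe all outputs as $k$. Extending that model by clones of $k$, with arbitrary values for $Coin$, proves (G1). The rest of the reduction is unchanged. □
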